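# ExactFL: Contamination Can Be Removed from Performative Federated Learning Exactly When the Response Is Non-Amenable

Claude

*Autonomous unpublished manuscript*

## Abstract

In performative federated learning, honest data respond to the deployed model, while contaminated data come from a fixed but arbitrary source. Existing guarantees reach only a contamination-dependent neighborhood of the performative optimum. This paper determines when that error floor is necessary, without parametric, smoothness or tail assumptions on the honest population.

For a known response mechanism, one isoperimetric constant $\kappa$ decides the question. If $\kappa=0$, a floor proportional to the contamination fraction $\epsilon$ remains at every sample size. If $\kappa>0$, every $\epsilon<1$ can be removed: a random walk turns each observation into a signed sample that is exactly unbiased for the honest population, up to a common factor. The error is then of order $1/((1-\epsilon)\kappa\sqrt n)$. No intermediate rate occurs, and we give matching lower bounds for finitely many deployments.

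For location–scale responses, $\kappa>0$ exactly when the response maps generate a non-amenable closed group. For strategic agents facing quadratic scores, this means that the Hessians of the scores do not all commute. We also obtain convergence without a floor for unknown distribution maps, provided suitable probes can be added to the model.

## 1 Introduction

Federated learning (FL) trains a shared model on data that stay with the clients. Such data cannot be cleaned centrally. They may also be *performative*, meaning that users change their features in response to the deployed model.

Zheng et al. (2024) study the two effects together. In their model, client $i$ observes
$$P_i(\theta)=(1-\epsilon_i)D_i(\theta)+\epsilon_iQ_i, \tag{1}$$
where $D_i(\theta)$ is the honest distribution induced by the model $\theta$, and $Q_i$ is fixed but arbitrary. Their algorithm, ProFL, filters suspicious gradients. Its bound keeps a term for the contamination that survives the filter, and this term does not vanish as the sample grows.

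For static data such a floor is unavoidable, since a contaminated sample can look exactly like an honest one. Model (1) offers another way to separate the two sources, because only one of them responds. Subtracting the data of two deployments cancels $Q_i$. This leaves only *differences* of honest distributions, whereas the performative risk depends on the distributions themselves.

We show that the distributions can be recovered from their differences precisely when no population is almost unmoved by all deployments. This is the failure of amenability, the property behind paradoxical decompositions such as that of Banach and Tarski. When amenability fails, the associated decomposition can be run as an algorithm.

### 1.1 Related Work

Perdomo et al. (2020) introduced performative prediction, which includes strategic classification (Hardt et al., 2016). Izzo et al. (2021), Miller et al. (2021) and Jagadeesan et al. (2022) find the performative optimal (PO) point from clean data.

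The closest work is Zheng et al. (2024), whose contamination model we adopt. Pollatos et al. (2025) treat corruption in performative reinforcement learning, also with a residual error. Xue and Sun (2024) guard against a misspecified distribution map. Lee and Zrnic (2026) mix a performative component with an exogenous one, but count both in the objective.

The static floor is classical (Huber, 1964; Chen et al., 2018). Mixtures can be separated under irreducibility assumptions (Blanchard et al., 2010), and a known corruption channel can be inverted by a corrected loss (van Rooyen and Williamson, 2018). We assume neither.

Cancelling an unresponsive disturbance by randomizing or differencing is an established idea (Granichin, 2004; Mo and Sinopoli, 2009; Rothenhäusler et al., 2019). So is the duality between two-point lower bounds and linear estimators (Donoho and Liu, 1991).

The condition $\kappa=0$ is a form of Reiter's condition for amenable actions (Greenleaf, 1969). Block and Weinberger (1992) proved that a bounded-degree graph is non-amenable exactly when every bounded function is the divergence of a bounded flow. Lemmas 1 and 2 give a quantitative, measurable version of this principle for Markov kernels. Our use of invariant measures on directions follows Furstenberg (1963). To our knowledge, these ideas have not previously been connected to robust or performative learning.

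### 1.2 Contributions

- **A dichotomy.** Either no nontrivial probability under the honest population can be estimated with uniformly vanishing error, or all bounded statistics can be estimated at rate $n^{-1/2}$ for every $\epsilon<1$ (Theorem 1).
- **An algorithm with matching lower bounds.** ExactFL finds the global PO point without convexity and without knowing $\epsilon_i$. For finitely many deployments we determine the minimax dependence on $n$, $\epsilon$ and $\kappa$ (Theorem 2).
- **A classification of location–scale families.** The floor disappears exactly when the closed response group is non-amenable (Theorem 3). With $m$ features, responses of relative size $O(m^{-1/2})$ can already give $\kappa\ge1/2$.
- **Unknown distribution maps.** With probes, gradient descent converges without a floor under the Polyak–Łojasiewicz (PL) condition, even when the agents' costs are unknown (Theorem 4).

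## 2 System Model

### 2.1 Performative Prediction Model

There are $N$ clients with weights $\alpha_i\ge0$ summing to one. The model set $\Theta\subset\mathbb R^d$ is compact, has at least two points, and may be finite. The sample space $\mathcal Z$ is standard Borel, and the loss $\ell(z;\theta)$ takes values in $[0,1]$. The global performative risk is
$$\mathcal L(\theta)=\sum_i\alpha_i\mathcal L_i(\theta),\qquad \mathcal L_i(\theta)=\mathbb E_{Z\sim D_i(\theta)}\,\ell(Z;\theta),\qquad \mathcal L^*=\inf_\theta\mathcal L(\theta).$$

A user of client $i$ with features $x$ responds to $\theta$ by reporting a draw from a Markov kernel $K_{i,\theta}(x,\cdot)$. Thus
$$D_i(\theta)=\mu_iK_{i,\theta},$$
where $\mu_i$ is the client's unknown *population*. The kernels are known, as in strategic classification with a known cost. Section 4.4 relaxes this.

A population is any probability measure with a density relative to a fixed $\sigma$-finite measure $\lambda$, such as Lebesgue or counting measure. A set $A$ is *nontrivial* if $\lambda(A)>0$ and $\lambda(A^c)>0$. We assume that such a set exists.

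We write $\mu(h)=\int h\,d\mu$, $Kh(x)=\int h(z)K(x,dz)$ and $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. The client index is dropped when only one client is involved.

### 2.2 Data Contamination Model

Each client makes $n$ deployments, chosen adaptively and possibly at random. Deploying $\theta$ yields one fresh sample from (1). The fraction $\epsilon_i<1$ and the distribution $Q_i$ are unknown. In particular, $Q_i$ may be singular or heavy-tailed, and it may supply most of the data.

### 2.3 Research Objectives and Challenges

We seek an excess risk that tends to zero uniformly over all populations and all $Q_i$. The obstacle is an honest subpopulation whose distribution barely responds, since it resembles contamination. This can happen even if every individual moves: a wide uniform distribution is almost unchanged by a unit shift.

We therefore define
$$\kappa=\inf_{\mu}\ \max_{\theta\in\Theta}\ \mathrm{TV}(\mu,\mu K_\theta), \tag{2}$$
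where the infimum is over populations. The response is *amenable* if $\kappa=0$.

## 3 Algorithm Design

### 3.1 Motivation: From Detection to Removal

Let $\theta_0\in\Theta$ be a baseline model under which users report their features unchanged.

A *certificate* is a probability measure $\pi$ on $\Theta$ together with a measurable function $(\theta,z)\mapsto\psi_\theta(z)\in[0,1]$. It has *margin* $c>0$ at $x$ if
$$\int\big[\psi_\theta(x)-K_\theta\psi_\theta(x)\big]\,\pi(d\theta)\ \ge\ c. \tag{3}$$
Let $\mathcal X$ be the set of such $x$.

A certificate is a test whose mean drops for every honest user in $\mathcal X$ when a random model replaces the baseline. Its mean on contaminated data does not change. It therefore detects that honest users are present. The next construction uses this test to recover their whole distribution.

### 3.2 Federated Estimation of the Performative Risk

For $y\in\mathcal X$, put
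$$\Psi(y)=\int\psi_\theta(y)\,\pi(d\theta),\qquad M(y,dz)=\frac1{\Psi(y)}\int\psi_\theta(z)K_\theta(y,dz)\,\pi(d\theta).$$
By (3), $c\le\Psi(y)\le1$ and $c/\Psi(y)+M(y,\mathcal Z)\le1$. Below, to *discard* means to return $S=0$ with an arbitrary $X$.

**Algorithm 1: Signed Sample**

1. Draw $\theta\sim\pi$ and an independent uniform sign $S$.
2. Deploy $\theta_0$ if $S=+1$ and $\theta$ if $S=-1$. Call the observation $y$.
3. With probability $1-\psi_\theta(y)$, discard.
4. If $y\notin\mathcal X$, discard. Otherwise do one of the following:
   - with probability $c/\Psi(y)$, return $(S,X)=(S,y)$;
   - with probability $M(y,\mathcal Z)$, replace $y$ by a draw from $M(y,\cdot)/M(y,\mathcal Z)$ and repeat step 4;
   - with the remaining probability, discard.

Step 4 is a local simulation and uses no further data. Given $n$ outputs and a function $h:\mathcal Z\to[0,1]$, define
$$\widehat\mu(h)=\frac{\sum_tS_t\,h(X_t)}{\sum_tS_t}, \tag{4}$$
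clipped to $[0,1]$. Set it to $0$ if the denominator is not positive.

**Algorithm 2: ExactFL**

1. Each client runs Algorithm 1 $n$ times and keeps the outputs.
2. When queried at $\theta$, client $i$ reports $\widehat{\mathcal L}_i(\theta)=\widehat\mu_i(h_{i,\theta})$, where $h_{i,\theta}=K_{i,\theta}\ell(\cdot\,;\theta)$.
3. The server returns a minimizer $\widehat\theta$ of $\sum_i\alpha_i\widehat{\mathcal L}_i(\theta)$.

If the minimization is approximate, its tolerance is added to the bounds below.

## 4 Performance Analysis

All proofs are in the Appendix. Sections 4.1–4.3 use one regularity assumption.

**Assumption 1.** The kernel $K_\theta(x,\cdot)$ is jointly measurable in $(\theta,x)$, and $K_{\theta_0}$ is the identity. For each population $\mu$, the map $\theta\mapsto\mu K_\theta$ is continuous in total variation.

Continuity is automatic for finite $\Theta$. It also holds for invertible affine responses that vary continuously with $\theta$, when $\lambda$ is Lebesgue measure.

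### 4.1 Error of the local estimates

**Lemma 1 (Existence of a certificate).** If $\kappa>0$, some certificate has margin $\kappa$ at $\lambda$-almost every point. No certificate has a margin larger than $\kappa$ almost everywhere.

**Lemma 2 (Exact decontamination).** Suppose $\mu(\mathcal X)=1$. For every $Q$, every $\epsilon<1$ and every bounded measurable $h$, Algorithm 1 satisfies
$$\mathbb E[S\,h(X)]=a\,\mu(h),\qquad a=\frac{(1-\epsilon)c}{2}. \tag{5}$$
The expected number of moves in step 4 is at most $1/c$.

For a class $\mathcal H$ of $[0,1]$-valued functions, let
$$\mathfrak R_n(\mathcal H)=\sup_{x_1,\dots,x_n}\mathbb E\sup_{h\in\mathcal H}\Big|\frac1n\sum_t\xi_t\,h(x_t)\Big|,$$
where the $\xi_t$ are independent uniform signs. We make the usual assumption that suprema over $\mathcal H$ are measurable. A class of pseudo-dimension $p$ has $\mathfrak R_n=O(\sqrt{p/n})$.

**Lemma 3 (Estimation error).** Let $(S_t,X_t)$ be i.i.d. with $|S_t|\le1$. Suppose that $\mathbb E[S\,h(X)]=a\mu(h)$ for all bounded $h$, with $a>0$. Then, for $[0,1]$-valued functions,
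$$\mathbb E|\widehat\mu(h)-\mu(h)|^2\le\frac{8}{a^2n},\qquad \mathbb E\sup_{h\in\mathcal H}|\widehat\mu(h)-\mu(h)|\le\frac{4\big(\mathfrak R_n(\mathcal H)+n^{-1/2}\big)}{a}.$$

### 4.2 Convergence analysis

Fix one client and a nontrivial set $A$. Let $\mathcal E_n(\epsilon)$ be the minimax mean absolute error for estimating $\mu(A)$ from $n$ adaptive deployments. The worst case is over all populations, all $Q$, and all contamination fractions at most $\epsilon$.

**Theorem 1 (Dichotomy).** Let Assumption 1 hold.

**(i) Non-amenable responses.** Suppose $\kappa_i>0$ for every client, and let $\mathcal H_i=\{h_{i,\theta}:\theta\in\Theta\}$. With the certificates of Lemma 1, ExactFL satisfies
$$\mathbb E\big[\mathcal L(\widehat\theta)\big]-\mathcal L^*\ \le\ 16\sum_i\alpha_i\,\frac{\mathfrak R_n(\mathcal H_i)+n^{-1/2}}{(1-\epsilon_i)\,\kappa_i}$$
for all populations, all $Q_i$ and all $\epsilon_i<1$. Moreover, for each client,
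$$\mathcal E_n(\epsilon)\le\frac{6}{(1-\epsilon)\kappa\sqrt n}.$$

**(ii) Amenable responses.** Consider a single client with $\kappa=0$, and let $0<\epsilon<1$. Then
$$\mathcal E_n(\epsilon)\ge\epsilon/4$$
for every nontrivial $A$ and every $n$. There is also a fixed loss, whose class $\mathcal H$ has only two elements, for which every algorithm has worst-case expected excess risk at least $\epsilon/8$ at every $n$.

*Discussion of Theorem 1.* Suppose some method estimates one nontrivial probability with uniformly vanishing error, however slowly, at one contamination level, however small. Then $\kappa>0$ by part (ii). By part (i), all bounded statistics can be estimated at rate $n^{-1/2}$ even when 99% of the data are contaminated.

**Theorem 2 (Minimax rate).** Let $\Theta=\{\theta_0,\dots,\theta_k\}$. Suppose that either $\epsilon\ge1/2$, or each response is a Borel bijection of $\mathcal Z$ that preserves $\lambda$-null sets in both directions. Put
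$$r_n=\frac1{\sqrt n}+\min\Big\{\epsilon,\ \frac1{(1-\epsilon)\kappa\sqrt n}\Big\}.$$
There is a universal constant $c_0>0$ such that, for all $n$,
$$\frac{c_0}{\sqrt k}\,r_n\ \le\ \mathcal E_n(\epsilon)\ \le\ 6\,r_n.$$
The minimax excess performative risk, maximized over losses, is also of order $r_n$, up to factors depending only on $k$.

### 4.3 Location–scale responses

Let $\mathcal Z=\mathbb R^m$ with Lebesgue measure. Suppose a user responds with
$$T_\theta x=A_\theta x+b_\theta,$$
where $A_\theta$ is invertible, $\theta\mapsto T_\theta$ is continuous, and $T_{\theta_0}$ is the identity. After normalizing at $\theta_0$, this covers the location–scale families of Miller et al. (2021) with invertible scale.

**Theorem 3 (Classification).** Let $H$ be the closure of the group generated by $\{T_\theta\}$ in the affine group of $\mathbb R^m$. Then $\kappa>0$ if and only if the locally compact group $H$ is not amenable.

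Solvable groups are amenable. Hence the floor remains for pure shifts, for coordinatewise rescalings, for $m=1$, and for any set of only two deployments.

**Corollary 1 (Strategic agents).** If every $A_\theta$ is symmetric positive definite, then $\kappa>0$ if and only if two of these matrices do not commute.

For example, let agents maximize
$$\tfrac12z^\top W_\theta z+w_\theta^\top z-\tfrac1{2\gamma}\|z-x\|^2,$$
with $W_\theta$ symmetric, $\gamma W_\theta\prec I$, and a zero score at $\theta_0$. Then $A_\theta=(I-\gamma W_\theta)^{-1}$. Linear scores always leave a floor. The baseline and any two quadratic scores with non-commuting Hessians remove it.

The constant can be computed exactly in a symmetric case. Let $m$ be even, and let $\mathcal R$ be the set of symmetric matrices with $R^2=I$ and trace zero. Give $\mathcal R$ its rotation-invariant distribution. Write $x_\pm$ for the projections of $x$ onto the $\pm1$ eigenspaces of $R$, and set
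$$v_R(x)=\log\frac{\|x_+\|}{\|x_-\|}.$$
For random $R$, the law of $v_R(x)$ is the same for every $x\ne0$. Let $V$ have this law. It is symmetric, has a positive density and has finite moments, and $(1+\tanh V)/2\sim\mathrm{Beta}(m/4,m/4)$.

**Proposition 1 (An exact constant).** Let the responses be the identity and the maps $x\mapsto e^{\tau R}x$ for $R\in\mathcal R$, with $\tau>0$. Then
$$\kappa=\mathbb P(|V|<\tau)\ \ge\ 1-\frac{2}{(m+2)\tanh^2\tau}.$$
The certificate $\psi_R=\mathbf 1\{v_R<\tau\}$ attains this margin at every $x\neq0$.

Thus $\tau=O(m^{-1/2})$ suffices for $\kappa\ge1/2$, so high dimension helps. Step 4 of Algorithm 1 is also explicit here. Draw $R$ until $v_R(y)<\tau$. Return $y$ if $v_R(y)\ge-\tau$. Otherwise replace $y$ by $e^{\tau R}y$ and repeat.

### 4.4 Unknown distribution maps

Lemma 2 places no distributional restriction on $\mu$ beyond $\mu(\mathcal X)=1$. It can therefore be applied with $\mu=D_i(\theta)$ at each iterate. Only the response to an added *probe* must then be understood. In this subsection $\theta$ ranges over $\mathbb R^d$.

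**Assumption 2.** The gradient of $\mathcal L$ is $\beta$-Lipschitz, and $\frac12\|\nabla\mathcal L(\theta)\|^2\ge\rho(\mathcal L(\theta)-\mathcal L^*)$ for some $0<\rho\le\beta$.

**Assumption 3.** Each client is of one of the following kinds.

**(a) Unknown map, known probes.** The map $D_i$ is arbitrary. At each $\theta$, the client can apply probes that transform $D_i(\theta)$ by known kernels. These kernels have a certificate of margin $c_i>0$ at $D_i(\theta)$-almost every point.

**(b) Unknown sensitivity.** Agents in $\mathbb R^m$, with $m$ even, maximize $\theta^\top z-\|z-x\|^2/(2\gamma_i)$. Their population has an unknown Lebesgue density, and $\gamma_i\in[\gamma_-,\gamma_+]\subset(0,\infty)$ is unknown. The client can add $\frac t2z^\top Rz$ to the score, for $R\in\mathcal R$ and $0\le t\le t_0$. Here $t_0\in(0,1/(2\gamma_+)]$ is fixed.

**(c) Unknown individual costs.** Each agent maximizes its own unknown continuous utility $U(z)$, which may depend on $\theta$. Its maximizer $y$ satisfies
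$$\tfrac{b_-}2\|z-y\|^2\le U(y)-U(z)\le\tfrac{b_+}2\|z-y\|^2$$
for known $b_\pm>0$. The loss is uniformly Lipschitz in $z$. The client can add $\pm\delta\cos(\omega z_1)$ to the score, and hence to $U$, for any $\delta,\omega>0$.

Case (b) is the response used in the strategic classification study of Zheng et al. Case (c) uses the bunching of optimizing agents, familiar from public finance (Saez, 2010).

**Theorem 4 (Convergence without a floor).** Under Assumption 3, client $i$ can use $n\ge2$ observations to estimate $\mathcal L_i(\theta)$ with mean squared error at most
$$\frac{C_i}{(1-\epsilon_i)^2n}.$$
The constant $C_i$ depends only on the parameters in Assumption 3, and $C_i=32/c_i^2$ in case (a).

Suppose Assumption 2 also holds. Let the server run gradient descent with step $1/\beta$, using central differences of half-width $n^{-1/4}$ and fresh estimates. Then
$$\mathbb E[\mathcal L(\theta^T)]-\mathcal L^*\le\Big(1-\frac\rho\beta\Big)^T\big(\mathcal L(\theta^0)-\mathcal L^*\big)+\frac{d}{\rho\sqrt n}\Big(\frac{\beta^2}4+\sum_i\frac{\alpha_iC_i}{(1-\epsilon_i)^2}\Big).$$

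### 4.5 Discussion

**Curvature does not remove the floor.** Take $z=x+\gamma\theta$, $\Theta=[-1,1]$ and $\ell=\frac14(\theta-\tanh z)^2$. In the proof of Theorem 1(ii), let $\mu_0$ be uniform on $[-2J,-J]$ and $\nu$ uniform on $[J,2J]$.

As $J\to\infty$, the two instances become indistinguishable. Their risks converge in $C^2$ to $\frac14(\theta+1)^2$ and $\frac14(\theta+1-2\epsilon)^2$, up to additive constants. The worst-case excess risk is therefore at least $\epsilon^2/4$, even for smooth, strongly convex risks.

**Bounded populations.** Let $\lambda$ be Lebesgue measure on $[0,J)\subset\mathbb R$. Let the only non-baseline response be a shift by $\gamma$, with $J/\gamma$ a positive integer.

The uniform population gives $\kappa\le\gamma/J$. The certificate $\psi(z)=1-\lfloor z/\gamma\rfloor\gamma/J$, clipped to $[0,1]$, gives equality. So shifts remove the floor when the range of the data is known. By Theorem 2, for $\epsilon\ge1/2$ the minimax error grows linearly with that range, until it reaches constant order.

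## 5 Conclusion and Future Work

For a known response, the contamination floor in performative FL is unavoidable exactly when the response is amenable. Otherwise, any contamination fraction below one can be removed at the parametric rate.

The results have limits. Contamination must not react to the randomized deployment, as in (1). Some knowledge of the honest response is necessary, since otherwise $P_i$ is itself a valid clean distribution map. Lemma 1 is not constructive in general, and Theorem 1 does not address the cost of non-convex minimization. Case (c) of Theorem 4 requires agents to respond exactly to small, rapidly varying incentives.

Two questions remain open: the sharp dependence on $k$ in Theorem 2, and a classification for responses known only to lie in a parametric family.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

**Part (i).** We have $\mathcal L_i(\theta)=\mu_i(h_{i,\theta})$. Since $\widehat\theta$ minimizes the estimated risk,
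$$\mathcal L(\widehat\theta)-\mathcal L^*\le2\sum_i\alpha_i\sup_{h\in\mathcal H_i}|\widehat\mu_i(h)-\mu_i(h)|.$$
Apply Lemmas 1–3 with $a=(1-\epsilon_i)\kappa_i/2$. The bound on $\mathcal E_n$ follows from the first inequality of Lemma 3 and $\sqrt{32}\le6$.

**A two-point reduction.** Let $B\in\{A,A^c\}$. Suppose two instances have populations with $\mu_1(B)-\mu_0(B)\ge g$, and the laws of their transcripts are within total variation $\eta$. Le Cam's inequality gives
$$\mathcal E_n\ge g(1-\eta)/2. \tag{6}$$
Now define $\ell(z;\theta_0)=\mathbf 1_B(z)$, and $\ell(z;\theta)=\mu_0(B)+g/2$ for $\theta\ne\theta_0$. In instance 0, every output other than $\theta_0$ has excess risk $g/2$. In instance 1, the output $\theta_0$ has excess risk at least $g/2$. So in one instance the expected excess risk is at least
$$g(1-\eta)/4. \tag{7}$$

**Part (ii).** Choose a sequence of populations $\nu$ along which
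$$\delta:=\max_\theta\mathrm{TV}(\nu,\nu K_\theta)\to0.$$
After passing to a subsequence, one fixed $B\in\{A,A^c\}$ has $\nu(B)\ge1/2$ throughout. Fix a population $\mu_0$ with $\mu_0(B)=0$, and consider two instances:

- Instance 0 has population $\mu_0$, contamination fraction $\epsilon$, and $Q=\nu$.
- Instance 1 has population $(1-\epsilon)\mu_0+\epsilon\nu$ and no contamination.

At every $\theta$, the observation laws differ by $\epsilon(\nu K_\theta-\nu)$. Coupling the two runs one deployment at a time gives $\eta\le n\delta$.

Apply (6) and (7) with $g=\epsilon/2$, and let $\delta\to0$. The loss depends only on $B$ and $\epsilon$. Its class $\mathcal H$ consists of $\mathbf 1_B$ and the constant $\epsilon/4$. ∎

### A.2 Proof of Lemma 1

We use Sion's (1958) minimax theorem in the following form. Let a function on a product of convex sets be convex and continuous in the first variable, and concave and continuous in the second. If the second set is compact, then $\inf\max=\max\inf$.

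**Choice of $\pi$.** Put
$$F(\mu,\pi)=\int\mathrm{TV}(\mu,\mu K_\theta)\,\pi(d\theta).$$
This is convex and norm-continuous in $\mu$. By Assumption 1, it is affine and weakly continuous in $\pi$. The probability measures on $\Theta$ form a weakly compact set. Hence there is a $\pi$ with $F(\mu,\pi)\ge\kappa$ for every population $\mu$.

**Choice of $\psi$.** Choose a population $\mu_*$ equivalent to $\lambda$, and set
$$\Lambda(d\theta,dz)=\pi(d\theta)\,(\mu_*+\mu_*K_\theta)(dz).$$
Every population satisfies $\mu\ll\mu_*$. Therefore $\pi(d\theta)(\mu-\mu K_\theta)(dz)$ has a density $r_\mu\in L^1(\Lambda)$.

The Borel sets of $\mathcal Z$ are countably generated. So for $\pi$-almost every $\theta$, the section $r_\mu(\theta,\cdot)$ is a density of $\mu-\mu K_\theta$. It follows that
$$\max_{0\le\psi\le1}\int\psi\,r_\mu\,d\Lambda=\int(r_\mu)_+\,d\Lambda=F(\mu,\pi)\ge\kappa.$$

The set $\{0\le\psi\le1\}$ is convex and weak-* compact in $L^\infty(\Lambda)$. A second application of Sion's theorem gives a single $\psi$ with $\int\psi\,r_\mu\,d\Lambda\ge\kappa$ for all $\mu$.

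Take a Borel version of $\psi$ with values in $[0,1]$. By Fubini's theorem, the left side of (3) has mean at least $\kappa$ under every population. It is therefore at least $\kappa$ almost everywhere.

**Converse.** Integrating (3) against any population gives $c\le\max_\theta\mathrm{TV}(\mu,\mu K_\theta)$. Hence $c\le\kappa$. ∎

### A.3 Proof of Lemma 2

Each pass through step 4 makes a move with probability at most $1-c/\Psi(y)\le1-c$. This proves termination and the bound on the number of moves.

Let $u(y)$ be the expected value of $h(X)$ when step 4 starts at $y$, counting a discard as zero. Then $u$ is measurable, $|u|\le\|h\|_\infty$, and $u=0$ outside $\mathcal X$. Conditioning on the first pass gives $u=ch/\Psi+Mu$ on $\mathcal X$. Multiplying by $\Psi$ yields
$$\int\big[\psi_\theta u-K_\theta(\psi_\theta u)\big](y)\,\pi(d\theta)=c\,h(y)\qquad(y\in\mathcal X). \tag{8}$$

By steps 1–3,
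$$\mathbb E[S\,h(X)]=\frac12\int\big[P(\theta_0)-P(\theta)\big](\psi_\theta u)\,\pi(d\theta).$$
Since $P(\theta_0)-P(\theta)=(1-\epsilon)(\mu-\mu K_\theta)$, we obtain
$$\mathbb E[S\,h(X)]=\frac{1-\epsilon}2\int\mu\big(\psi_\theta u-K_\theta(\psi_\theta u)\big)\,\pi(d\theta). \tag{9}$$
Now use (8) and $\mu(\mathcal X)=1$. ∎

### A.4 Proof of Lemma 3

Put
$$\bar S=\frac1n\sum_tS_t,\qquad U_h=\frac1n\sum_tS_t\big(h(X_t)-\mu(h)\big).$$
If $\bar S\ge a/2$, the error of (4) is at most $2|U_h|/a$. Otherwise it is at most $1\le2|\bar S-a|/a$. In both cases,
$$|\widehat\mu(h)-\mu(h)|\le\frac2a\max\{|U_h|,\ |\bar S-a|\}. \tag{10}$$
Both $U_h$ and $\bar S-a$ have mean zero and variance at most $1/n$. This proves the first bound.

For the second, the maximum in (10) is at most
$$\Big|\frac1n\sum_tS_th(X_t)-a\mu(h)\Big|+|\bar S-a|.$$
By symmetrization and the contraction principle for multipliers $|S_t|\le1$, the expected supremum of the first term is at most $2\mathfrak R_n(\mathcal H)$. The second term has mean at most $n^{-1/2}$. ∎

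### A.5 Proof of Theorem 2

**Upper bound.** The sample mean at $\theta_0$ has error at most $\epsilon+n^{-1/2}$. Use this estimator or (4), whichever has the smaller bound. For the excess risk, apply the same estimator to each of the $k+1$ functions $h_\theta$.

**The term $n^{-1/2}$.** Take no contamination. Mix a population on $A$ with one on $A^c$, using weights $\frac12\pm\frac1{8\sqrt n}$. Each observation can be simulated from the Bernoulli variable that selects the component. The usual Bernoulli two-point bound, with (6) and (7), gives a lower bound of order $n^{-1/2}$.

**The second term.** The case $\kappa=0$ is Theorem 1(ii), so let $\kappa>0$. Choose a population $\nu$ with $\max_j\mathrm{TV}(\nu,\nu K_{\theta_j})\le2\kappa$, and choose $B\in\{A,A^c\}$ with $\nu(B)\ge1/2$.

Let $\Delta_j=\nu K_{\theta_j}-\nu$, so that $|\Delta_j|(\mathcal Z)\le4\kappa$. Let $W$ be the probability measure proportional to $\sum_j|\Delta_j|$. Then $W\ge|\Delta_j|/(4k\kappa)$.

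Fix a population $\mu'$ on $B^c$, and define $\mu_0$ as follows.

- If $\epsilon\ge1/2$, take $\mu_0=\mu'$.
- If $\epsilon<1/2$, the responses are bijections $T_j$. Let $W'$ be the population proportional to $\sum_j(T_j^{-1})_\#|\Delta_j|$, and take $\mu_0=\frac14W'+\frac34\mu'$. Note that $W'K_{\theta_j}\ge|\Delta_j|/(4k\kappa)$.

In both cases $\mu_0(B)\le1/4$. Set
$$t=\min\Big\{\frac\epsilon2,\ 1-\epsilon,\ \frac1{16\kappa\sqrt{kn}}\Big\},$$
and consider the observation laws
$$P_0(\theta)=(1-\epsilon)\mu_0K_\theta+\tfrac\epsilon2\nu+\tfrac\epsilon2W,$$
$$P_1(\theta)=\big((1-\epsilon)\mu_0+t\nu\big)K_\theta+\big(\tfrac\epsilon2-t\big)\nu+\tfrac\epsilon2W.$$
Both have the form (1), with fractions $\epsilon$ and $\epsilon-t$. Their populations satisfy
$$\mu_1(B)-\mu_0(B)=\frac{t\,(\nu(B)-\mu_0(B))}{1-\epsilon+t}\ge\frac{t}{8(1-\epsilon)}.$$

The two laws agree at $\theta_0$ and differ by $t\Delta_j$ at $\theta_j$. In both cases of the construction, $P_0(\theta_j)\ge|\Delta_j|/(32k\kappa)$. Hence
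$$\chi^2\big(P_1(\theta_j)\,\|\,P_0(\theta_j)\big)\le32k\kappa\,t^2\,|\Delta_j|(\mathcal Z)\le128k\kappa^2t^2\le\frac1{2n}.$$
By the chain rule, the Kullback–Leibler divergence between the transcripts is at most $1/2$. Pinsker's inequality gives $\eta\le1/2$. Finally,
$$\frac t{1-\epsilon}\ge\frac1{16\sqrt k}\min\Big\{\epsilon,\ \frac1{(1-\epsilon)\kappa\sqrt n}\Big\}.$$
Inequalities (6) and (7) finish the proof. ∎

### A.6 Proofs of Theorem 3 and Corollary 1

For a locally compact group $H$, amenability is equivalent to each of the following properties (Bekka et al., 2008, Appendix G).

- *Reiter's property.* For every compact $C\subset H$ and $\delta>0$, some probability measure $\phi$ with a Haar density satisfies $\sup_{g\in C}\mathrm{TV}(g\phi,\phi)\le\delta$.
- *The fixed-point property.* Every continuous affine action of $H$ on a nonempty compact convex subset of a locally convex space has a fixed point.

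**If $H$ is amenable, then $\kappa=0$.** Apply Reiter's property with $C=\{T_\theta\}$. Let $\mu$ be the law of $gx$, where $g\sim\phi$ and $x$ is an independent standard Gaussian. Then $\mu$ has a density, and $\mathrm{TV}(T_\theta\mu,\mu)\le\delta$ for all $\theta$.

**If $\kappa=0$, then $H$ is amenable.** Take populations $\mu_r$ with $\max_\theta\mathrm{TV}(T_\theta\mu_r,\mu_r)\to0$.

Independent samples $x_0,\dots,x_m$ from $\mu_r$ are almost surely affinely independent. They determine an invertible affine map $g$ by $g(0)=x_0$ and $g(e_j)=x_j$. Applying $T_\theta$ to all the samples replaces $g$ by $T_\theta g$.

Because $H$ is closed, there is a Borel map $s$ that is constant on each coset $Hg$ and satisfies $s(g)\in Hg$ (Kechris, 1995, Theorem 12.17). The map $p(g)=g\,s(g)^{-1}$ takes values in $H$, and $p(T_\theta g)=T_\theta\,p(g)$. The law $\phi_r$ of $p(g)$ therefore satisfies
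$$\mathrm{TV}(T_\theta\phi_r,\phi_r)\le(m+1)\,\mathrm{TV}(T_\theta\mu_r,\mu_r)\to0.$$

Let $H$ act continuously and affinely on a compact convex set $Y$, and fix $y\in Y$. Define the barycenters $y_r=\int h\cdot y\,\phi_r(dh)$. For every continuous linear functional $\xi$,
$$|\xi(T_\theta\cdot y_r)-\xi(y_r)|\le2\max_Y|\xi|\cdot\mathrm{TV}(T_\theta\phi_r,\phi_r)\to0.$$
Any cluster point of $(y_r)$ is thus fixed by every $T_\theta$. Its stabilizer is a closed subgroup, so it is all of $H$. This proves the fixed-point property. ∎

**Proof of Corollary 1.** If the $A_\theta$ commute, then $H$ is solvable and hence amenable.

Suppose they do not commute. Let $E$ be the orthogonal complement of the span of their common eigenvectors. Then $E\ne\{0\}$, and $E$ is invariant because the matrices are symmetric. The group $H$ acts on the unit sphere of $E$ through its linear parts, by $v\mapsto Av/\|Av\|$.

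If $H$ were amenable, this action would have an invariant probability measure. For a positive definite $A$ and a unit vector $v$, Chebyshev's association inequality gives
$$\frac{v^\top A^3v}{v^\top A^2v}\ge v^\top Av,$$
with equality only at eigenvectors of $A$. The left side is the value of $w\mapsto w^\top Aw$ at $Av/\|Av\|$.

Invariance therefore forces equality on the support of the measure, for every $A_\theta$. Each point of that support is a common eigenvector lying in $E$, which is a contradiction. ∎

### A.7 Proof of Proposition 1

We have $v_R(e^{\tau R}x)=v_R(x)+2\tau$. So at every $x\ne0$ the stated certificate has margin
$$\mathbb P(V<\tau)-\mathbb P(V<-\tau)=\mathbb P(|V|<\tau).$$
This is a lower bound on $\kappa$.

For the upper bound, let $\mu$ be the law of $e^r\omega$. Here $\omega$ is uniform on the unit sphere, and $r$ is independent and uniform on $[0,J]$.

Since $\det e^{\tau R}=1$, the direction of $e^{\tau R}\omega$ has density $w\mapsto\|e^{-\tau R}w\|^{-m}$ relative to the uniform law. This density is below one exactly when
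$$e^{-2\tau}\|w_+\|^2+e^{2\tau}\|w_-\|^2>1,$$
that is, when $v_R(w)<\tau$. The total variation between the two laws of directions is therefore $\mathbb P(|V|<\tau)$.

Given the direction, the logarithm of the radius is shifted by at most $\tau$. Hence
$$\mathrm{TV}(\mu,e^{\tau R}\mu)\le\mathbb P(|V|<\tau)+\tau/J.$$
Let $J\to\infty$.

The Beta law gives $\mathbb E\tanh^2V=2/(m+2)$. Markov's inequality then yields the stated bound. ∎

### A.8 Proof of Theorem 4

Fix a client and a model $\theta$. Put $\mu=D(\theta)$ and $h=\ell(\cdot\,;\theta)$. The baseline is now $\theta$ with no probe.

**Case (a).** Lemmas 2 and 3 apply directly.

**Case (b).** Without a probe, an agent reports $y=x+\gamma\theta$, which is nonzero almost surely. With a probe, it reports $(I-sR)^{-1}y$, where $s=\gamma t\le1/2$. This increases $v_R$ by $2\operatorname{artanh}s$. We use half of the observations in each of two stages.

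*Stage 1: estimating $\gamma$.* Use $t=t_0$ and a fresh random $R$, and record $v=v_R(z)$. If $z=0$, first replace it by a fixed nonzero vector. Put $\sigma=2\operatorname{artanh}(\gamma t_0)$.

The matrix $R$ is independent of $y$ and of any contaminated observation. So $v$ has the law of $V+\sigma$ with probability $1-\epsilon$, and the law of $V$ otherwise. In particular, its law depends on neither $\mu$ nor $Q$, and
$$M_1:=\mathbb Ev=(1-\epsilon)\sigma,\qquad M_2:=\mathbb Ev^2-\mathbb EV^2=(1-\epsilon)\sigma^2.$$

The empirical versions $\widehat M_1,\widehat M_2$ have mean squared error $O(1/n)$. Let $\widehat\sigma$ be $\widehat M_2/\widehat M_1$, clipped to the known range $[\sigma_-,\sigma_+]$ of $\sigma$. Splitting according to whether $\widehat M_1\ge M_1/2$ gives
$$|\widehat\sigma-\sigma|\le\frac2{M_1}\max\big\{|\widehat M_2-\sigma\widehat M_1|,\ \sigma_+|\widehat M_1-M_1|\big\}.$$
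Thus $\widehat\gamma=\tanh(\widehat\sigma/2)/t_0$ lies in $[\gamma_-,\gamma_+]$ and has mean squared error $O(1/((1-\epsilon)^2n))$.

*Stage 2: signed sampling.* Draw $t$ uniformly from $[0,t_0]$, and treat this draw as part of the response. The probe $R$ then acts by a kernel $K^\gamma_R$ in which $s$ is uniform on $[0,\gamma t_0]$. Comparing the two uniform laws gives, for all $y$ and $R$,
$$\mathrm{TV}\big(K_R^\gamma(y,\cdot),K_R^{\widehat\gamma}(y,\cdot)\big)\le\zeta:=|\gamma-\widehat\gamma|/\gamma_-.$$

At every $y\neq0$, the certificate $\psi_R=\mathbf 1\{v_R<0\}$ has margin $\mathbb P(-2\operatorname{artanh}s\le V<0)$. This increases with $\gamma$. Let $c>0$ be its value at $\gamma_-$, and put $a=(1-\epsilon)c/2$.

Run Algorithm 1 with margin $c$, using $K^{\widehat\gamma}$ in step 4, and condition on stage 1. Identity (8) holds for $K^{\widehat\gamma}$, and identity (9) holds for $K^\gamma$. Hence
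$$\big|\mathbb E[S\,f(X)]-a\mu(f)\big|\le(1-\epsilon)\zeta\qquad\text{whenever }|f|\le1.$$
The two quantities on the right of (10) therefore have conditional second moments at most $1/n+(1-\epsilon)^2\zeta^2$. Averaging over stage 1 gives the claimed error.

**Case (c).** Take $\delta=1/n$ and $\omega=\pi\sqrt{b_+/\delta}$, where $\pi$ is the circle constant. Add $\xi\delta\cos(\omega z_1)$ to the score, for a uniform sign $\xi$.

Within distance $\pi/\omega$ of $y$ there is a point where the added term equals $\delta$. Moving there lowers $U$ by at most $\delta/2$. Every best response $z$ therefore satisfies
$$U(z)+\xi\delta\cos(\omega z_1)\ge U(y)+\delta/2.$$
It follows that $\xi\cos(\omega z_1)\ge1/2$. It also follows that $U(y)-U(z)\le\delta/2$, so $\|z-y\|\le\sqrt{\delta/b_-}$.

Return $X=z$ and $S=\xi\operatorname{sign}\cos(\omega z_1)$. Honest observations have $S=1$, while contaminated ones have $\mathbb E[S\mid z]=0$. Lemma 3 thus applies with $a=1-\epsilon$ to the law of the probed honest response. By the Lipschitz condition, the risk under this law differs from $\mu(h)$ by $O(n^{-1/2})$.

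**Convergence.** By Jensen's inequality, the aggregated risk estimate has mean squared error at most
$$e_n=\frac1n\sum_i\frac{\alpha_iC_i}{(1-\epsilon_i)^2}.$$
A central difference of half-width $r$ has approximation error at most $\beta r/2$ in each coordinate. The estimated gradient $g^t$ therefore satisfies
$$\mathbb E\|g^t-\nabla\mathcal L(\theta^t)\|^2\le d\Big(\frac{\beta^2r^2}2+\frac{2e_n}{r^2}\Big).$$

By smoothness,
$$\mathcal L(\theta^{t+1})\le\mathcal L(\theta^t)-\frac{\|\nabla\mathcal L(\theta^t)\|^2}{2\beta}+\frac{\|g^t-\nabla\mathcal L(\theta^t)\|^2}{2\beta}.$$
Apply the PL inequality, sum the resulting geometric recursion, and set $r=n^{-1/4}$. ∎
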